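# A sharp temperature threshold for detailed balance in Nash equilibria of the finite-player Ising game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N$-player ferromagnetic Ising game with entropic control cost, coupling $J$, inverse temperature $\beta$ and fixed discount rate $r$. Its stationary mean-field equilibria are known to satisfy detailed balance. We prove that in every Nash equilibrium the time-averaged flux imbalance of the whole population is at most $e^{\beta J/2r}$ times a polynomial in $\beta J$, uniformly in $N$. For stationary Markov equilibria, the total entropy production rate obeys the same bound. When strategies may depend on the history, the bound on the imbalance is sharp up to the polynomial: equilibria with extensive imbalance appear at $\beta J=2r\ln N+O(\ln\ln N)$. In the equilibrium we construct, the population keeps fleeing from a single scapegoat. For large $N$ and $\beta J$ at least a constant times $N^2\ln N$, we also construct a stationary Markov equilibrium whose entropy production rate is at least of order $N^2$. The threshold within the Markov class remains open.

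## I. Introduction

A mean-field game (MFG) [1,2] replaces a large group of strategic agents by one agent facing a population distribution. In a finite group, however, the other players can react to an individual. Whether a property of the MFG survives these reactions is a quantitative question about the size of the population.

Hiura, Koike and Kanazawa [3] found that a relative-entropy control cost makes the stationary equilibria of a finite-state MFG Gibbsian and reversible. For an Ising game, related to the two-state game of Ref. [4], they obtained a second-order phase transition. Their passage from $N$ players to the MFG is heuristic, and they leave finite-size effects open.

Several earlier results bear on this passage. For diffusion games with a finite horizon, Lacker [5] proved by compactness that all limits of closed-loop equilibria, including history-dependent ones, are weak MFG equilibria. Cardaliaguet and Rainer [6] showed that with an ergodic cost, punishments based on the history sustain payoffs that the MFG does not predict. For repeated games, Sugaya and Wolitzky [7] related cooperation to population size, discounting and monitoring, and obtained necessary and sufficient conditions that differ by a factor $\ln N$. Dey [8] computed a nonzero entropy production in a linear-quadratic game of two unequal agents. These works do not determine when the equilibria of a large game are close to detailed balance.

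Here we answer this question for the Ising game of Ref. [3], allowing history-dependent strategies. At any fixed temperature, detailed balance and the mean-field equation of state hold on time average for *every* Nash equilibrium as $N\to\infty$. No symmetry or regularity of the equilibrium is assumed. The number of players needed for this, however, is exponential in $\beta$. We construct an exact equilibrium in which the whole population keeps reversing its magnetization, and it exists essentially whenever our upper bound permits it. The two results locate the threshold at $\beta J=2r\ln N$, up to $O(\ln\ln N)$. At lower temperatures, we obtain such an equilibrium within the Markov class of Ref. [3].

Section II sets up the game and states the upper bound. Section III presents the scapegoat equilibria and the threshold, and Section IV concludes. The proofs are given in the Appendices.

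## II. General structure

### A. Finite-player game

Player $i\in\{1,\dots,N\}$ has a spin $s_i=\pm1$ and chooses its flip rate $\lambda_i$. The magnetization is $m=N^{-1}\sum_i s_i$. After multiplication by $\beta/2$ and addition of a constant, the cost in Ref. [3] becomes

$$
\mathbb E\int_0^\infty e^{-rt}\,[f_i+\ell(\lambda_i)]\,dt,\qquad f_i=\frac\kappa2(1-s_im),\qquad \ell(\lambda)=\lambda\ln\lambda-\lambda+1, \tag{1}
$$

where $\kappa=\beta J/2$. Thus a player pays $K=\kappa/N$ per unit time for each player with the opposite spin. We also write $G=\kappa/r$.

A strategy is a predictable functional $\lambda_i$ of the path of all spins such that $\ln\lambda_i$ is bounded. The bound may depend on the strategy. A strategy is *stationary Markov* if it depends only on the current configuration. The initial distribution is arbitrary, and there is no public randomization.

Throughout, $r>0$ is fixed. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $r$.

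### B. Nash equilibria

A profile is a Nash equilibrium if no player can lower the cost (1) by changing only her own strategy. Let $\mathsf N_j$ count the flips of player $j$. We define the drift $\mathcal LX$ and the jumps $\nabla_jX$ of a process $X$ by

$$
dX=\mathcal LX\,dt+\sum_j\nabla_jX\,(d\mathsf N_j-\lambda_jdt). \tag{2}
$$

Let $u_i(t)$ be the remaining discounted cost of player $i$, conditioned on the history. Appendix A shows that a profile is a Nash equilibrium if and only if

$$
\lambda_i=e^{-\nabla_iu_i}\quad\text{almost everywhere, for all } i, \tag{3}
$$

and that $0\le u_i\le G$ in this case. The Markov perfect equilibria of Ref. [3] satisfy Eq. (3), so they are included.

Suppose that the rates are functions of a finite public state which is updated at each flip. Then any functions $u_i$ of that state satisfying Eq. (3) and

$$
ru_i=f_i+1-\lambda_i+\sum_{j\ne i}\lambda_j\nabla_ju_i \tag{4}
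$$

give a Nash equilibrium from every initial state.

### C. Mean-field game

In the MFG, a player with spin $s$ flips at rate $e^{s\Delta}$. The equations of Ref. [3] can be written as

$$
\dot m=-2Q\cosh\Delta,\quad \dot\Delta=P,\qquad Q=m+\tanh\Delta,\quad P=r\Delta+\kappa m+2\sinh\Delta. \tag{5}
$$

Detailed balance is the condition $Q=0$, which says that the fluxes $+\to-$ and $-\to+$ are equal. The stationary solutions, $P=Q=0$, are $m=0$ and, for $\kappa>\kappa_{\rm c}=r+2$, a pair $\pm m_*$. We denote by $\rho$ the distance from $m$ to this set of stationary magnetizations.

### D. Detailed balance at finite $N$

Let $\Lambda_\pm=\sum_{i:\,s_i=\pm1}\lambda_i$ be the total fluxes out of the two spin states, and put $\langle X\rangle=\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^TX\,dt$. We measure the violation of detailed balance by the *flux imbalance*

$$
\mathcal B=\Big\langle\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\Big\rangle .
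$$

For a stationary Markov profile with invariant law $\pi$, we also use the entropy production rate [9]

$$
\sigma=\sum_{\boldsymbol s,i}\pi(\boldsymbol s)\lambda_i(\boldsymbol s)\ln\frac{\lambda_i(\boldsymbol s)}{\lambda_i(\boldsymbol s^i)},
$$

where $\boldsymbol s^i$ is $\boldsymbol s$ with spin $i$ flipped. Both quantities refer to the whole population, so a macroscopic violation has size at least of order $N$.

**Theorem 1.** *There is a constant $C$ such that, for all $N\ge2$, all $\kappa>0$ and every Nash equilibrium,*

$$
\mathcal B+N\big\langle(\kappa-\kappa_{\rm c})^2\rho^2+\rho^6\big\rangle\le C(1+\kappa)^C\,e^{\kappa/r}. \tag{6}
$$

*If the equilibrium is stationary Markov, then $\sigma$ obeys the same bound.*

At fixed temperature, the imbalance per player is therefore at most of order $1/N$, even at the critical point. The theorem does not say which stationary magnetization is selected.

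The proof has two steps. Appendix B compares each player with an outsider to whom nobody reacts. It uses the principle that few players can influence a common quantity [5,10,11], together with an exponential transform familiar from quadratic backward equations [12]. Appendix C then applies a Lyapunov function of Eq. (5). Lyapunov methods for potential MFGs in the continuum appear in Ref. [13]. The point here is that our function is convex in $\Delta$, so random revisions of the players' expectations cannot lower it on average.

## III. Model: scapegoat equilibria

### A. Definition

One player is designated the *scapegoat*. Each of the other $M=N-1$ players is a *stayer* if her spin equals the scapegoat's, and a *leaver* otherwise. Let $n\in\{0,\dots,M\}$ be the number of stayers. We consider two rules.

* **Fixed rule.** Player 1 is always the scapegoat. Her flip exchanges stayers and leavers, so $n\to M-n$.
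* **Passing rule.** Player 1 is the initial scapegoat. If the scapegoat flips when $n=1$, the last stayer becomes the scapegoat, the old scapegoat becomes a leaver, and $n\to0$. Other flips do not change the scapegoat.

Under the fixed rule, the configuration determines all roles. Under the passing rule, the players must remember one name. Transferring a personal punishment from one player to another is in the spirit of Abreu's penal codes [14]. The costs (1) are unchanged, so the scapegoat suffers only because the others choose to disagree with her.

### B. Nash equations

Let $a_n$ ($1\le n\le M$), $b_n$ ($0\le n<M$) and $c_n$ ($0\le n\le M$) be the values of a stayer, a leaver and the scapegoat. By Eq. (3), their flip rates are $x_n$, $1/x_{n+1}$ and $z_n$, where

$$
x_n=e^{a_n-b_{n-1}},\qquad z_n=e^{c_n-c_{M-n}}.
$$

Under the fixed rule, Eq. (4) reads

$$
x_n[1+(n-1)(a_n-a_{n-1})]=R^a_n,\qquad nx_n(b_n-b_{n-1})=R^b_n,\qquad nx_n(c_n-c_{n-1})=R^c_n, \tag{7}
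$$

with

$$
\begin{aligned}
R^a_n&=K(M-n)+1-ra_n+\frac{M-n}{x_{n+1}}(a_{n+1}-a_n)+z_n(b_{M-n}-a_n),\\
R^b_n&=K(n+1)+1-rb_n-\frac1{x_{n+1}}+\frac{M-n-1}{x_{n+1}}(b_{n+1}-b_n)+z_n(a_{M-n}-b_n),\\
R^c_n&=K(M-n)+1-rc_n+\frac{M-n}{x_{n+1}}(c_{n+1}-c_n)-z_n .
\end{aligned} \tag{8}
$$

Terms with a zero coefficient are omitted. In particular, the equations at $n=0$ are $R_0^b=R_0^c=0$.

Under the passing rule, only the equations at $n=1$ change. We set $z_1=e^{c_1-b_0}$, delete the terms containing $z_1$ from Eq. (8), and require

$$
x_1-z_1(c_0-a_1)=R_1^a,\qquad (x_1+z_1)(b_1-b_0)=R_1^b,\qquad z_1-x_1(c_0-c_1)=R_1^c. \tag{9}
$$

### C. Sharp threshold for detailed balance

**Theorem 2.** *There is a constant $C$ such that, if $N\ge3$ and $\kappa\ge r\ln N+C\ln\ln N$, then the passing rule supports a history-dependent Nash equilibrium with $\mathcal B\ge N/3$.*

The proof is in Appendices D and E. Informally, an isolated scapegoat flips at a rate of order one and joins the crowd. The others then race to leave her, because the last one may inherit her cost $c_0\approx\kappa/r$. For a fast race, the first equation in (7) gives $a_n\approx a_1-\ln n$, and $a_1\approx c_0$. The value of a player at the start of the race is thus about $\kappa/r-\ln N$. The race can start once the punishment $\kappa/r$ exceeds the entropy $\ln N$ of choosing the loser.

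Theorems 1 and 2 match. Let $\mathcal B^*(N,\kappa)$ be the supremum of $\mathcal B$ over all Nash equilibria, including history-dependent ones.

**Corollary.** *There is a constant $C$ such that, for $N\ge3$,*

$$
\begin{aligned}
\mathcal B^*/N&\le(\ln N)^{-2}&&\text{if }\ \beta J\le2r\ln N-C\ln\ln N,\\
\mathcal B^*/N&\ge1/3&&\text{if }\ \beta J\ge2r\ln N+C\ln\ln N.
\end{aligned}
$$

*Moreover, $\sup_N\mathcal B^*(N,\kappa)=\exp[\kappa/r+O(\ln\kappa)]$ as $\kappa\to\infty$.*

*Proof.* The upper bounds follow from Eq. (6), and the second line is Theorem 2. For the remaining lower bound, apply Theorem 2 with $N=\lfloor e^{\kappa/r}\kappa^{-A}\rfloor$ and a sufficiently large constant $A$. ∎

### D. Stationary Markov equilibrium at lower temperatures

Memory is not needed if the temperature is lowered further.

**Theorem 3.** *There is a constant $C$ such that, if $N\ge C$ and $\kappa\ge CN^2\ln N$, then the fixed rule supports a stationary Markov Nash equilibrium with*

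$$
\mathcal B\ge\frac{N^2}{C\ln N},\qquad \sigma\ge\frac{N^2}{C}.
$$

The proof is in Appendix F. This equilibrium is an exact solution of the coupled Hamilton–Jacobi–Bellman equations of Ref. [3]. Although all players are identical and all prefer to agree, one of them chases the rest forever.

## IV. Conclusion

At fixed temperature, the detailed balance found in Ref. [3] extends to all Nash equilibria of the Ising game as $N\to\infty$, with a total imbalance bounded uniformly in $N$. This conclusion is not uniform in temperature. If history-dependent equilibria are admitted, it requires $e^{\beta J/2r}$ players, up to a polynomial factor, and that many suffice.

We have not determined the threshold for stationary Markov equilibria. Theorems 1 and 3 place the onset of extensive entropy production between $\beta J\approx2r\ln N$ and $\beta J=O(N^2\ln N)$. One way to close the gap might be to store the name of a changing scapegoat in the spin configuration itself.

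## Appendix A: Characterization of Nash equilibria

We use the representation theorem for point processes [15]: every bounded martingale in the filtration of the spins equals its initial value plus a sum of integrals of predictable processes against $d\mathsf N_j-\lambda_jdt$. Hence, for bounded $Z$, the process

$$
X(t)=\mathbb E\Big[\int_t^\infty e^{-r(t'-t)}Z(t')\,dt'\,\Big|\,\mathcal F_t\Big] \tag{A1}
$$

has the form (2). It is the only bounded solution of $\mathcal LX=rX-Z$. In particular, $\mathcal Lu_i=ru_i-f_i-\ell(\lambda_i)$, and a solution of Eqs. (3) and (4) is the true remaining cost.

Three elementary facts will be used.

1. Since $\lambda_j>0$, any bound on $X$ also holds almost everywhere for $X+\nabla_jX$.
2. For a $C^2$ function $\psi$ of one or several variables,
$$
\mathcal L\psi(X)=\psi'(X)\mathcal LX+\sum_j\lambda_j\big[\psi(X+\nabla_jX)-\psi(X)-\psi'(X)\nabla_jX\big]. \tag{A2}
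$$
3. If $X$ is bounded and $Z\le Z'+\mathcal LX$, then $\langle Z\rangle\le\langle Z'\rangle$.

Suppose that player $i$ switches to $\lambda'$. The new law is equivalent to the old one on finite time intervals, and the drift of $u_i$ changes by $(\lambda'-\lambda_i)\nabla_iu_i$. Her remaining cost therefore changes by the discounted conditional expectation, under the new law, of

$$
\ell(\lambda')-\ell(\lambda_i)+(\lambda'-\lambda_i)\nabla_iu_i .
$$

This expression vanishes at $\lambda'=\lambda_i$. Its unique minimizer is the admissible strategy $\lambda'=e^{-\nabla_iu_i}$. This proves the criterion (3). In equilibrium, the choice $\lambda'=1$ gives $u_i\le G$, because $f_i\le\kappa$. Clearly $u_i\ge0$. Fact 1 and Eq. (3) then give

$$
e^{u_i}\le e^G\min(1,\lambda_i). \tag{A3}
$$

## Appendix B: Comparison with an outsider

In Appendices B and C, $X\lesssim Y$ means $X\le C(1+\kappa)^CY$. Put $d(\lambda\|\mu)=\lambda\ln(\lambda/\mu)-\lambda+\mu$, and recall that $d(\lambda\|\mu)\ge(\sqrt\lambda-\sqrt\mu)^2$. Let $\bar\Delta=\operatorname{arsinh}(\kappa/2)$, so that $e^{\bar\Delta}\le1+\kappa$.

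**Lemma 1.** *For every Nash equilibrium there is a process $\Delta$ with $|\Delta|\le\bar\Delta$ and $\mathcal L\Delta=P(m,\Delta)$ such that the rates $\mu_i=e^{s_i\Delta}$ satisfy*

$$
\Big\langle\sum_id(\lambda_i\|\mu_i)\Big\rangle\lesssim e^G .
$$

*Proof. Step 1: the outsider's values.* Let $A=2\cosh\bar\Delta$. Map a process $\Delta$ to the process (A1) with discount rate $r+A$ and $Z=A\Delta-2\sinh\Delta-\kappa m$. On $[-\bar\Delta,\bar\Delta]$, the function $A\Delta-2\sinh\Delta$ is increasing and $A$-Lipschitz, and $|Z|\le A\bar\Delta$. The map therefore preserves the bound $|\Delta|\le\bar\Delta$ and is a contraction in the supremum norm. Its fixed point satisfies $\mathcal L\Delta=P$.

For $s=\pm1$, let $w_s$ be the bounded solution of

$$
\mathcal Lw_s=rw_s-\tfrac\kappa2(1-sm)-1+e^{s\Delta}.
$$

Then $|w_s|\lesssim1$, and $w_+-w_-=\Delta$ by uniqueness. If $w_s$ is the smaller of the two values, then $s\Delta\le0$, and so $\mathcal Lw_s\le rw_s$. Hence $e^{-rt}\min(w_+,w_-)$ is a bounded supermartingale tending to zero, which gives $w_\pm\ge0$.

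Averaging the identity $\mathcal L(w_s^2)=2w_s\mathcal Lw_s+\sum_j\lambda_j(\nabla_jw_s)^2$ bounds the total influence of all players:

$$
\Big\langle\sum_j\lambda_j(\nabla_jw_s)^2\Big\rangle\lesssim1. \tag{B1}
$$

*Step 2: the difference of values.* Fix $i$, write $\lambda=\lambda_i$ and $\mu=\mu_i$, and put

$$
g=u_i-w_{s_i},\quad x=\nabla_ig,\quad \xi=s_i\nabla_i\Delta,\quad d=d(\lambda\|\mu),\quad h=|\sqrt\lambda-\sqrt\mu|.
$$

Let $\eta$ be $\nabla_iw_s$ evaluated at $s=-s_i$. A flip of player $i$ changes $w_{s_i}$ by $\eta-s_i\Delta$. It follows that

$$
\mathcal L(w_{s_i})=rw_{s_i}-f_i-1+\mu-\lambda(\ln\mu+\xi).
$$

Subtracting this from $\mathcal Lu_i$ and using Eq. (3), we obtain

$$
\mathcal Lg=rg-d+\lambda\xi,\qquad \nu:=\lambda e^x=\mu e^{-\eta}.
$$

Let $\gamma=1/(1+G)$, $\theta=1+\gamma$, $Y=e^{\theta g}$ and $\psi(g)=e^{\theta g}/\theta-g$. Since $\psi$ is convex, the terms $j\ne i$ in Eq. (A2) are nonnegative. Therefore

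$$
\mathcal L\psi(g)\ge d+rg(Y-1)+(Y-1)\lambda\xi+Y\Gamma,\qquad \Gamma=\frac\lambda\theta(e^{\theta x}-1-\theta x)-d. \tag{B2}
$$

*Step 3: the error terms.* Since $d=\mu-\lambda-\lambda(x+\eta)$, we have

$$
\Gamma=\frac\lambda\theta\big(e^{\theta x}-\theta e^x+\gamma\big)+\lambda\eta+\nu-\mu\ \ge\ \frac\gamma2(\sqrt\nu-\sqrt\lambda)^2+(\lambda-\mu)\eta .
$$

Here we used $e^{\theta x}\ge e^x(1+\gamma x)$, which bounds the first term below by $\gamma\,d(\nu\|\lambda)/\theta$. We also used $\nu-\mu\ge-\mu\eta$.

Let $\omega=\max(\lambda,\mu)$. Projecting $\nu$ onto the interval between $\lambda$ and $\mu$ shows that $h\le|\sqrt\nu-\sqrt\lambda|+\frac12\sqrt\omega\,|\eta|$. Moreover, $|\lambda-\mu|\le2\sqrt\omega\,h$. Thus

$$
\Gamma\ge\frac\gamma4h^2-\frac\gamma8\omega\eta^2-2\sqrt\omega\,h|\eta|\ge\frac\gamma8h^2-\frac9\gamma\,\omega\eta^2. \tag{B3}
$$

Next, $\lambda\le(\sqrt\mu+h)\sqrt\lambda$ and $(Y-1)^2\le2g(Y-1)(Y+1)$. Young's inequality gives

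$$
|Y-1|\,\lambda|\xi|\le rg(Y-1)+(Y+1)\Big[\frac\gamma8h^2+\Big(\frac\mu{2r}+\frac2\gamma\Big)\lambda\xi^2\Big]. \tag{B4}
$$

Finally, $w_\pm\ge0$ implies $\theta g\le u_i+1$. By Eq. (A3), $Y\le e^{G+1}\min(1,\lambda)$, and hence $Y\omega\lesssim e^G\lambda$. Combining Eqs. (B2)–(B4) with $h^2\le d$, we find

$$
\tfrac78\,d\le\mathcal L\psi(g)+C(1+\kappa)^Ce^G\lambda(\eta^2+\xi^2).
$$

Since $\eta^2+\xi^2\le3\sum_s(\nabla_iw_s)^2$, summing over $i$ and applying Eq. (B1) proves the lemma. ∎

## Appendix C: Proof of Theorem 1

Let $D=N^{-1}\sum_id(\lambda_i\|\mu_i)$ and $h_i=|\sqrt{\lambda_i}-\sqrt{\mu_i}|$. Lemma 1 says that $N\langle D\rangle\lesssim e^G$. We will use

$$
|\lambda_i-\mu_i|\le2\sqrt{\mu_i}\,h_i+h_i^2,\qquad \sum_ih_i^2\le ND. \tag{C1}
$$

*Lyapunov function.* Let $\tau(m)=\operatorname{artanh}m$ for $|m|\le\tanh\bar\Delta$, and continue $\tau$ affinely to a $C^1$ function on $[-1,1]$. Then $1\le\tau'\lesssim1$ and $|\tau|\le\bar\Delta+1$. The quantity

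$$
p=\Delta+\tau(m)=\tau(m)-\tau(-\tanh\Delta)
$$

satisfies $pQ\ge Q^2$ and $|p|\lesssim|Q|$. On $[-1,1]\times[-\bar\Delta,\bar\Delta]$, define

$$
E_0=2\cosh\Delta+2m\sinh\Delta+\frac\kappa2m^2-r\int_0^m\tau .
$$

Its derivatives satisfy $\partial_mE_0=P-rp$, $\partial_\Delta E_0=2Q\cosh\Delta$ and $\partial_\Delta^2E_0\ge2e^{-\bar\Delta}$. Along the flow (5),

$$
\dot E_0=2rpQ\cosh\Delta\ge2rQ^2,\qquad \frac{d}{dt}(PQ)=\frac{P^2}{\cosh^2\Delta}+rPQ-2\kappa Q^2\cosh\Delta .
$$

Take $E=E_0+\delta PQ$ with $1/\delta=C(1+\kappa)^C$ and $C$ large. All second derivatives of $E$ are then $\lesssim1$ in absolute value, and

$$
\dot E\gtrsim P^2+Q^2,\qquad \partial_\Delta^2E\gtrsim1,\qquad |\partial_mE|\lesssim|P|+|Q|. \tag{C2}
$$

Apply Eq. (A2) to $E(m,\Delta)$. We have $\mathcal L\Delta=P$ and $\mathcal Lm=-\frac2N\sum_is_i\lambda_i$. By Eq. (C1),

$$
|\mathcal Lm+2Q\cosh\Delta|\lesssim\sqrt D+D,\qquad \sum_j\lambda_j\lesssim N(1+D).
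$$

A flip changes $m$ by $\pm2/N$. Since $\partial^2_\Delta E\gtrsim1$, completing the square in $\nabla_j\Delta$ shows that the negative part of each Taylor remainder in Eq. (A2) is $\lesssim N^{-2}$. Consequently,

$$
\dot E-\mathcal LE\lesssim(|P|+|Q|)\sqrt D+D+1/N .
$$

By Eq. (C2) and Young's inequality, the first term can be absorbed into $\dot E/2$ and a multiple of $D$. Averaging gives

$$
N\langle P^2+Q^2\rangle\lesssim e^G. \tag{C3}
$$

*Flux imbalance.* Let $\bar\Lambda_\pm=\sum_{i:\,s_i=\pm1}\mu_i=\frac N2(1\pm m)e^{\pm\Delta}$. The triangle inequality in $\ell^2$ gives $(\sqrt{\Lambda_\pm}-\sqrt{\bar\Lambda_\pm})^2\le ND$. Also, $\bar\Lambda_+-\bar\Lambda_-=NQ\cosh\Delta$ and $\bar\Lambda_++\bar\Lambda_-\ge Ne^{-\bar\Delta}$. Hence $\mathcal B\lesssim N\langle D+Q^2\rangle\lesssim e^G$.

*Magnetization.* We have

$$
P-\kappa Q=[\chi(\Delta)-\kappa]\tanh\Delta,\qquad \chi(\Delta)=r\Delta\coth\Delta+2\cosh\Delta .
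$$

Here $\chi(0)=\kappa_{\rm c}$, the function $\chi(\Delta)-\Delta^2$ increases with $|\Delta|$, and $|\tanh\Delta|\gtrsim|\Delta|$. Let $\rho'$ be the distance from $\Delta$ to the zeros of $[\chi-\kappa]\tanh$.

If $\kappa\le\kappa_{\rm c}$, then $\rho'=|\Delta|$ and $\chi(\Delta)-\kappa\ge\kappa_{\rm c}-\kappa+\Delta^2$. If $\kappa>\kappa_{\rm c}$, the zeros are $0$ and $\pm\Delta_*$, where $\Delta_*\le\bar\Delta$ and $\kappa-\kappa_{\rm c}=\chi(\Delta_*)-\chi(0)\lesssim\Delta_*^2$. In that case,

$$
|P-\kappa Q|\gtrsim|\Delta|\,|\Delta^2-\Delta_*^2|\ge\max\big(\rho'^3,\tfrac12\Delta_*^2\rho'\big).
$$

In both cases $|\kappa-\kappa_{\rm c}|\rho'+\rho'^3\lesssim|P|+|Q|$. Since $\rho\le|Q|+\rho'$, Eq. (C3) completes the proof of Eq. (6).

*Entropy production.* In a stationary Markov equilibrium, $u_i$ is a function of $\boldsymbol s$, so $\lambda_i(\boldsymbol s)\lambda_i(\boldsymbol s^i)=1$. Define the reference rates $\hat\lambda_i=\exp[-s_i\tau(m-s_i/N)]$. They have the form $\ln\hat\lambda_i(\boldsymbol s)=V(\boldsymbol s^i)-V(\boldsymbol s)$, with $V$ a function of $m$. They also satisfy $|\ln(\mu_i/\hat\lambda_i)|\lesssim|Q|+1/N$ and $\hat\lambda_i^{\pm1}\lesssim1$. The identity

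$$
d(\lambda\|\hat\lambda)=d(\lambda\|\mu)+d(\mu\|\hat\lambda)+(\lambda-\mu)\ln(\mu/\hat\lambda),
$$

together with Eqs. (C1) and (C3), gives $H:=\langle\sum_id(\lambda_i\|\hat\lambda_i)\rangle\lesssim e^G$.

Orient each edge $(\boldsymbol s,\boldsymbol s^i)$ so that $\zeta=\ln[\lambda_i(\boldsymbol s)/\hat\lambda_i(\boldsymbol s)]\ge0$. Let $I$ and $I'$ be its forward and backward stationary fluxes. The increments of $\ln\pi$ and of $V$ have zero stationary mean, so

$$
\sigma=\sum_{\rm edges}(I-I')\ln\frac I{I'}=2\sum_{\rm edges}(I-I')\zeta .
$$

Considering the cases $I\le I'$, $I'<I<e^{4\zeta}I'$ and $I\ge e^{4\zeta}I'$ separately, we find

$$
(I-I')\zeta\le\tfrac14(I-I')\ln(I/I')+I\zeta\min(1,4\zeta).
$$

On the other hand,

$$
\pi(\boldsymbol s)\,d(\lambda_i\|\hat\lambda_i)=I(\zeta-1+e^{-\zeta})\ge\frac{I\zeta^2}{2+\zeta}\ge\frac19I\zeta\min(1,4\zeta).
$$

Thus $\sigma\le\sigma/2+18H$, and $\sigma\lesssim e^G$. ∎

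## Appendix D: Flux in scapegoat equilibria

Under either rule, $n(t)$ is an irreducible Markov chain. Let $\pi_n$ be its invariant law, and put $\Phi=\sum_{n\ge1}\pi_nnx_n$ and $X=\min_{n\ge1}nx_n$.

**Lemma 2.** *If $X\ge16N$ and $z_n\le2x_n$ for all $n\ge1$, then*

$$
\Phi\ge\Big(\frac3{z_0M}+\frac1X\Big)^{-1},\qquad \mathcal B\ge\frac78\Phi .
$$

*Proof.* The drift of $n$ is at least $z_0M$ at $n=0$. Elsewhere it is at least $-nx_n-nz_n\ge-3nx_n$. Its stationary mean vanishes, so $3\Phi\ge\pi_0z_0M$. Together with $\Phi\ge(1-\pi_0)X$, this gives the first bound.

For $n\ge1$, the flux out of the scapegoat's spin state is at least $nx_n$. The opposite flux is $(M-n)/x_{n+1}\le N/16\le nx_n/256$. Hence $\mathcal B\ge(15/16)^2\Phi\ge\frac78\Phi$. ∎

## Appendix E: Proof of Theorem 2

We replace the small terms in the Nash equations by parameters $\epsilon$, solve the resulting system, and recover the parameters by a fixed-point argument.

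*The auxiliary system.* Take $|\epsilon^a_n|,|\epsilon^b_n|,|\epsilon^c_n|\le n/(100N)$ for $n\ge1$, and $|\epsilon^b_0|,|\epsilon^c_0|\le1$. Consider

$$
\begin{aligned}
&(n-1)(a_n-a_{n-1})=-1+\epsilon_n^a,\qquad n(c_n-c_{n-1})=\epsilon_n^c &&(2\le n\le M),\\
&n(b_n-b_{n-1})=\epsilon^b_n&&(1\le n<M),\\
&e^{a_1-c_1}-(c_0-a_1)=\epsilon_1^a,\qquad e^{c_1-a_1}-(c_0-c_1)=\epsilon_1^c,\\
&rc_0=KM+1-z_0+\epsilon_0^c,\qquad rb_0=K+1+z_0(a_M-b_0)+\epsilon_0^b .
\end{aligned} \tag{E1}
$$

By the third line, $v=c_1-a_1$ solves $v+2\sinh v=\epsilon_1^c-\epsilon_1^a$. This determines $v$, with $|v|\le1/450$. It also determines $c_0-a_1$ and $c_0-c_1$, both in $[0.99,1.01]$. The first two lines give

$$
a_n=c_0-\ln n+O(1),\qquad |b_n-b_0|\le0.01,\qquad |c_n-c_1|\le0.01\quad(n\ge1).
$$

In particular, $2\le z_0\le3$, $z_n\le3$ for $n\ne1$, and $z_1=e^vx_1$. The last line determines first $c_0$ and then $b_0$. The solution is therefore unique and continuous in $\epsilon$. For $L=a_M-b_0$, it satisfies

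$$
(r+z_0)L=\kappa(1-2/N)-r\ln N+O(1),\qquad x_n=\frac Nn\,e^{L+O(1)}. \tag{E2}
$$

*The race is fast.* Given $A>0$, we can choose $C$ in Theorem 2 so large that $\kappa\ge3(r+3)$ and

$$
\kappa(1-2/N)-r\ln N-(r+3)\ln\kappa\ge A .
$$

Indeed, the left side increases with $\kappa$ in this range. At the smallest admissible $\kappa$, it is at least

$$
(C/3-r-3)\ln\ln N-(r+3)\ln(r+C)-r,
$$

and $\ln\ln N>0.09$. By Eq. (E2), we can thus make $\kappa e^{-L}$ as small as we wish, uniformly in $N$, $\kappa$ and $\epsilon$.

*The fixed point.* Evaluate the remainders (8) on the solution of Eq. (E1), with the $z_1$ terms deleted. All values are $O(\kappa)$, and the values of one role at levels $n$ and $n+1$ differ by $O(1/(n+1))$. Every term containing $1/x_{n+1}$ is therefore $O(e^{-L})$, and every remainder is $O(\kappa)$.

Define new parameters by $\tilde\epsilon_n=R_n/x_n$ for $n\ge2$ and each of the three roles, and by

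$$
\tilde\epsilon_1^a=\frac{R_1^a}{z_1},\qquad \tilde\epsilon_1^b=\frac{R_1^b}{x_1+z_1},\qquad \tilde\epsilon_1^c=\frac{R_1^c}{x_1}.
$$

Let $\tilde\epsilon_0^b$ and $\tilde\epsilon_0^c$ be the sums of the terms containing $1/x_1$ in $R_0^b$ and $R_0^c$, respectively. Then $\tilde\epsilon_n=O(\kappa e^{-L}n/N)$ for $n\ge1$, and $\tilde\epsilon_0=O(e^{-L})$.

For large $C$, the continuous map $\epsilon\mapsto\tilde\epsilon$ sends the parameter box into itself. By Brouwer's theorem it has a fixed point. There, Eq. (E1) coincides with the Nash equations (7) and (9) of the passing rule.

The hypotheses of Lemma 2 hold for large $C$. Since $z_0\ge2$ and $M\ge2N/3$, we obtain $\mathcal B\ge\frac78\cdot\frac{16}{37}N>N/3$. ∎

## Appendix F: Proof of Theorem 3

*The auxiliary system.* We use the same method, with all parameters in $[-\frac14,\frac14]$. For $n\ge1$, replace the three right sides of Eq. (7) by

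$$
K(M-1-n+\epsilon_n^a),\qquad K(n+\epsilon^b_n),\qquad K(-n+\epsilon_n^c). \tag{F1}
$$

For $n=M-1$ and $n=M$, replace the first equation by $a_n-a_{n-1}=\epsilon_n^a$ instead. Keep the exact equations $R_0^b=R_0^c=0$.

Put $y_n=x_n/K$. Then $y_1=M-2+\epsilon_1^a$, and

$$
\ln(y_n/y_{n-1})=(a_n-a_{n-1})-(b_{n-1}-b_{n-2}). \tag{F2}
$$

For $2\le n\le M-2$, this is the equation $T_n(y_n,y_{n-1})=0$, where

$$
T_n(y,y')=(n-1)\ln\frac y{y'}+\frac{n-1+\epsilon^b_{n-1}}{y'}+1-\frac{M-1-n+\epsilon^a_n}{y}.
$$

The function $T_n$ increases from $-\infty$ to $\infty$ in $y>0$ and decreases in $y'$. Hence the $y_n$ are uniquely determined, are continuous in $\epsilon$, and can be bounded by induction.

*Bounds on the rates.* For $t=M-n-\frac32$, we have

$$
T_n(t,t+1)\le\frac1{4(t+1)}-\frac1{4t}<0.
$$

For an upper bound, let $t_1=M$ and $t_n=t_{n-1}^2/(t_{n-1}+1)$. Since $t_n=t_{n-1}-1+1/(t_{n-1}+1)$, we have $N-n\le t_n\le N-n+\ln N$. Moreover,

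$$
T_n(t_n,t_{n-1})\ge\frac7{4t_n}-\frac1{4t_{n-1}}>0.
$$

It follows that

$$
M-n-\tfrac32\le y_n\le N-n+\ln N\qquad(1\le n\le M-2).
$$

For the last two indices, use Eq. (F2) and $0<b_{n-1}-b_{n-2}\le2/y_{n-1}$. These show that $y_{M-1}$ and $y_M$ are $O(\ln N)$ and are bounded below by a positive absolute constant. Thus $1/y_n=O(1/(N-n))$ for all $n$, and

$$
\ln\frac N{\ln N}-O(1)\le\sum_n\frac1{y_n}\le\ln N+O(1),\qquad \sum_n\frac1{ny_n}=O(1).
$$

Since $c_{n-1}-c_n=(1-\epsilon_n^c/n)/y_n>0$, we conclude that

$$
1/z_0=O(\ln N/N),\qquad z_n\le z_0=O(N). \tag{F3}
$$

The differences $a_n-b_0$, $b_n-b_0$ and $c_n-c_0$ are now determined, and all are $O(\ln\kappa)$. For large $C$ we also have $x_n\ge N$. The equations at $n=0$ then determine

$$
rb_0=K+O(N\ln\kappa),\qquad rc_0=KM+O(N\ln\kappa).
$$

*The fixed point.* Substituting these estimates into Eq. (8), we find that the true remainders differ from the expressions (F1) at $\epsilon=0$ by $O(N\ln\kappa)$. Define $\tilde\epsilon$ by equating the expressions (F1) to the true remainders. Then $\tilde\epsilon=O(N^2\ln\kappa/\kappa)$. For the two exceptional equations, where $R_n^a=O(K)$, put

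$$
\tilde\epsilon_n^a=\frac{R^a_n/x_n-1}{n-1}=O(1/N).
$$

If $N\ge C$ and $\kappa\ge CN^2\ln N$ with $C$ large, all new parameters lie in $[-\frac14,\frac14]$. Brouwer's theorem gives a solution of Eq. (7), and hence a stationary Markov Nash equilibrium.

*Flux and entropy production.* For large $C$, the lower bound on $y_n$ gives $nx_n\ge N^2$ and $z_n\le2x_n$ for all $n\ge1$. By Lemma 2 and Eq. (F3), both $\Phi$ and $\mathcal B$ are at least a positive constant times $N^2/\ln N$. Finally, $\lambda_i(\boldsymbol s^i)=1/\lambda_i(\boldsymbol s)$, $\lambda\ln\lambda\ge-1/e$ and $x_n\ge N$. After enlarging $C$ if necessary,

$$
\sigma=2\Big\langle\sum_i\lambda_i\ln\lambda_i\Big\rangle\ge2\Phi\ln N-N\ge N^2/C . \qquad ∎
$$
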